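# Field Size for Terminal-Separable $3$s$/n$t Sum-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $3$s$/n$t sum-network, each of $n$ terminals must compute the sum of three source symbols. Song, Yuen, Cai and Feng characterized the terminal-separable networks of this kind that have a scalar linear solution, using a field that is only required to be sufficiently large. We determine the worst-case field size up to a factor $n^{o(1)}$. If a terminal-separable $3$s$/n$t sum-network with $n\ge2$ has a scalar linear solution over some finite field, then it has one over every field of odd order $q\ge\sqrt n\,e^{C\sqrt{\log n}}$, where $C$ is an absolute constant. The same holds for even $q$ if the network has such a solution in characteristic two. Conversely, some solvable networks in this class need an alphabet of size greater than $\sqrt n-2$, even with nonlinear codes. Our construction uses progression-free sets. As an application, we show that the network-independent code of Song et al. with $K$ classes exists over all odd fields of size at least $K^{3/2+o(1)}$, but requires a field of size superlinear in $K$.

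## I. Introduction

The cost of a linear network code [3] depends on the field over which it is defined. For multicast to $n$ receivers, a field with at least $n$ elements suffices [4]. With only two source messages, the worst-case field size drops to order $\sqrt n$ [5], [6].

In a sum-network, the terminals want the sum of the source messages. With two sources, it is enough that each source is connected to each terminal [7]. The case of three sources and three terminals was settled in [8]. In general, solvability can depend on the field in an essentially arbitrary algebraic way [9].

For three sources and $n$ terminals, Song, Yuen, Cai and Feng [1], [2] introduced the *terminal-separable* networks, in which no region reached by all three sources feeds two terminal regions. They showed that scalar linear solvability of such a network can be decided in polynomial time. Their code partitions part of the network into $K$ classes and gives the classes generic vectors over a sufficiently large field. The induction that produces these vectors avoids $O(K^2)$ planes at each step. To our knowledge, the field size has not been bounded in terms of $n$.

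In this paper, we ask whether the third source increases the field size beyond the two-source order $\sqrt n$. There is a reason to expect so. Two sources lead to graph coloring, whereas three sources lead to constraints on triples, for which the greedy count stalls at $n^{2/3}$ (Remark III.5). We show that the exponent is nevertheless $1/2$ for terminal-separable networks (Theorems IV.5 and IV.6). For the generic vectors of [1], in odd characteristic, we reduce the field size to $K^{3/2+o(1)}$ and show that $O(K)$ is impossible (Theorem IV.9).

We use Behrend's progression-free sets [11] together with the hashing technique of Coppersmith and Winograd [12]. The closest use of such sets that we know is by Gopi, Guruswami and Yekhanin [13]. For a storage problem, they construct point sets in a projective plane whose collinear triples form a matching. In our problem the matched triples must also lie on concurrent lines, and their construction does not provide this.

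Section II fixes the model. Section III reduces a network to a system of $O(n)$ constraints. Section IV solves such systems over small fields and gives the main results, and Section V concludes.

## II. Models and Notations

We follow the model of [1]. The network $G$ is a finite directed acyclic graph with three sources and $n$ terminals, and each link carries one symbol. Each source has an imaginary incoming *source link*, and each terminal has an imaginary outgoing *terminal link*. Links that no source can reach are deleted.

Let $\alpha_1,\alpha_2,\alpha_3$ be the unit vectors of $\mathbb F^3$ and let $\bar\alpha=(1,1,1)$. A *linear solution* over a finite field $\mathbb F$ assigns a vector to each link. The $i$th source link gets $\alpha_i$, every other link gets a vector in the span of its incoming links, and every terminal link gets $\bar\alpha$. We call $G$ *solvable over* $\mathbb F$ if it has such a solution, and *solvable* if this holds for some finite $\mathbb F$. Logarithms are natural unless a base is shown.

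The links of $G$ have a unique *basic region decomposition* [10], [2, Theorem 3.8]. Each region has a leading link, and all incoming links of its other links belong to the region. A region $R'$ is a *parent* of $R$ if it contains an incoming link of the leader of $R$. The resulting region graph is acyclic. The source regions $S_1,S_2,S_3$ have no parents, and every other region has at least two. The regions containing terminal links are denoted by $T_1,\dots,T_{n'}$, where $n'\le n$.

All links of a region carry multiples of the vector of its leader. Hence $G$ is solvable over $\mathbb F$ if and only if the regions can be given vectors $d_R$ such that $d_{S_i}=\alpha_i$, $d_{T_j}=\bar\alpha$, and each non-source $d_R$ lies in the span of the vectors of its parents.

Let $\Pi_i$ be the set of regions not reachable from $S_i$, and let $\Pi=\Pi_1\cup\Pi_2\cup\Pi_3$. Each $\Pi_i$ is closed under taking parents. For $\{i,j,k\}=\{1,2,3\}$ we have
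$$\Pi_i\cap\Pi_j=\{S_k\},\tag{1}$$
since a first non-source region in this intersection could have only one parent. Put $W_i=\{v\in\mathbb F^3:v_i=0\}$. In any solution, $d_R\in W_i$ for $R\in\Pi_i$. So a solvable network has no terminal region in $\Pi$.

**Definition II.1 ([1]).** Let $\Omega_j$ be the set of regions outside $\Pi$ from which $T_j$ is reachable, where a region is reachable from itself. Let $\Lambda_j$ be the set of regions in $\Pi$ having a child in $\Omega_j$. The network is *terminal-separable* if the sets $\Omega_j$ are pairwise disjoint.

The next lemma is from [1]. We include the proof because we need it for a fixed field.

**Lemma II.2.** Let $G$ be terminal-separable with no terminal region in $\Pi$. Then $G$ is solvable over $\mathbb F$ if and only if there are vectors $d_R\in\mathbb F^3$, $R\in\Pi$, such that:

1. $d_{S_i}=\alpha_i$ for $i=1,2,3$;
2. each non-source $d_R$ lies in the span of the vectors of its parents;
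3. $\bar\alpha\in\langle d_R:R\in\Lambda_j\rangle$ for every $j$.

*Proof.* All parents of regions in $\Omega_j$ lie in $\Omega_j\cup\Lambda_j$, which gives necessity.

Conversely, write $\bar\alpha=\sum_{Q\in\Lambda_j}\kappa_Qd_Q$. For each region of $\Lambda_j\cup\Omega_j$ other than $T_j$, choose one child in $\Omega_j$. These choices route every $Q\in\Lambda_j$ to $T_j$. Let $R\in\Omega_j$ carry the sum of the terms $\kappa_Qd_Q$ routed through it. The sets $\Omega_j$ are disjoint, so no conflict arises. The remaining regions carry zero. ∎

**Example II.3.** Let $Q_i$ have as parents the two source regions other than $S_i$. Take four terminal regions, with parent sets $\{S_i,Q_i\}$ for $i=1,2,3$ and $\{Q_1,Q_2,Q_3\}$. The first three force $d_{Q_i}$ to be a nonzero multiple of $\bar\alpha-\alpha_i$. The vectors $\bar\alpha-\alpha_i$ have determinant $2$, and in characteristic two their span misses $\bar\alpha$.

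So this terminal-separable network, an instance of a construction in [9], is solvable exactly in odd characteristic. In particular, the sufficiently large field in [1, Appendix A] must be taken to have odd order.

## III. From Region Graphs to Constraint Systems

### A. Planes Through the Sum Vector

The planes of $\mathbb F^3$ containing $\bar\alpha$ are
$$H_x=\{v:xv_1+(1-x)v_2=v_3\}\quad(x\in\mathbb F),\qquad H_\infty=\{v:v_1=v_2\}.$$
We call $\omega_1=0$, $\omega_2=1$, $\omega_3=\infty$ *special*, and the elements of $\mathbb F^\circ=\mathbb F\setminus\{0,1\}$ *ordinary*. The line $H_x\cap W_i$ is spanned by the following vector $\beta_i(x)$. For ordinary $x$,
$$\beta_1(x)=(0,1,1-x),\qquad\beta_2(x)=(1,0,x),\qquad\beta_3(x)=(1-x,-x,0).$$
For special values, $\beta_k(\omega_k)=\bar\alpha-\alpha_k$, and $\beta_i(\omega_k)=\alpha_k$ if $i\ne k$. Define
$$a(x)=\frac1{1-x},\qquad b(y)=y,\qquad c(z)=\frac{1-z}{z}$$
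on $\mathbb F^\circ\cup\{0\}$, $\mathbb F^\circ\cup\{1\}$ and $\mathbb F^\circ\cup\{\infty\}$ respectively, with $c(\infty)=-1$. These maps are injective and never zero, and
$$a(x)b(x)c(x)=1\qquad(x\in\mathbb F^\circ).\tag{2}$$

**Lemma III.1.**

1. Every nonzero vector of $W_i$ is a multiple of $\beta_i(x)$ for exactly one $x$. If $x\ne x'$, then $\beta_i(x)$ and $\beta_i(x')$ span $W_i$.
2. For $x,y,z$ in the domains of $a,b,c$, the vectors $\beta_1(x),\beta_2(y),\beta_3(z)$ are dependent if and only if $a(x)b(y)c(z)=1$.

*Proof.* The planes $H_x$ cover $\mathbb F^3$ and meet pairwise in $\langle\bar\alpha\rangle$, and $\bar\alpha\notin W_i$. This gives (1).

For (2), which is Menelaus' theorem, rescale the vectors to $(0,1,1/a(x))$, $(1,0,b(y))$ and $(c(z),-1,0)$. Their determinant is $b(y)c(z)-1/a(x)$. ∎

**Definition III.2.** A *constraint* has one of the following forms:

- **(C1)** $\xi\ne\xi'$, for two different variables $\xi,\xi'$;
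- **(C2)** $a(\xi_1)b(\xi_2)c(\xi_3)\ne1$, where each $\xi_i$ is a variable or the constant $\omega_i$, at least one is a variable, and no variable is repeated.

A finite set of constraints is a *system*. It is *satisfiable over* $\mathbb F$ if its variables can be given values in $\mathbb F^\circ$ that satisfy all its constraints.

### B. Labellings with Few Mixers

The set $\Pi$ may be arbitrarily large compared with $n$. We show that only $O(n)$ of its regions need to combine different vectors.

Fix an infinite set of labels. In a labelling of $\Pi$, a non-source region is a *relay* if some parent has the same label as the region. It is a *mixer* if it is not a relay and has two parents with different labels. The labelling is *admissible* if every non-source region of $\Pi$ is a relay or a mixer.

**Lemma III.3.** Let $\ell_0$ be an admissible labelling and let $\Theta\subseteq\Pi$. Some admissible labelling with at most $3|\Theta|$ mixers agrees with $\ell_0$ on $\Theta$ and on the source regions.

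*Proof.* See Appendix A. ∎

### C. The Reduction

**Theorem III.4.** Let $G$ be a terminal-separable $3$s$/n$t sum-network that is solvable over $\mathbb F$. Let $\mathbb F'$ be a finite field, and suppose that $\mathbb F'$ has odd order or $\mathbb F$ has even order. There is a system of at most $10n$ constraints whose satisfiability over $\mathbb F'$ implies that $G$ is solvable over $\mathbb F'$.

*Proof.* Take vectors $d_R$ as in Lemma II.2. In topological order, replace each zero vector by the vector of a parent. Spans only grow, so we may assume that every $d_R$ is nonzero.

For each $R\in\Pi$, fix $i(R)$ with $R\in\Pi_{i(R)}$. Let $\ell_0(R)$ be the unique $x$ with $d_R\in H_x$. Then $d_R$ is a multiple of $\beta_{i(R)}(\ell_0(R))$, and $\ell_0(S_k)=\omega_k$. If all parents of $R$ have label $x$, then so does $R$. Hence $\ell_0$ is admissible.

For each $j$, choose a minimal $\Theta_j\subseteq\Lambda_j$ whose vectors have $\bar\alpha$ in their span. These vectors are independent, and $|\Theta_j|\in\{2,3\}$. Lemma III.3, applied to $\Theta=\bigcup_j\Theta_j$, gives an admissible labelling $\ell$ with at most $9n$ mixers.

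Regard each non-special label of $\ell$ as a variable. Given values in $\mathbb F'^\circ$ for the variables, let $x_R$ be the value of $\ell(R)$, where special labels keep their values. Put
$$d'_R=\beta_{i(R)}(x_R)\in\mathbb F'^3.$$
Condition (1) of Lemma II.2 holds. We impose constraints that ensure the other two conditions.

Let $R$ be a non-source region and $i=i(R)$. By equation (1), every parent $P$ of $R$ has $d'_P=\beta_i(x_P)$. So condition (2) holds at relays. At a mixer, choose two parents with different labels, and impose (C1) if both labels are variables. The two parents then have different values, so their vectors span $W_i$. This uses at most $9n$ constraints.

For $R\in\Theta$, the vectors $d_R$ and $d'_R$ have the same support. We obtain condition (3) for $\Theta_j$ with at most one more constraint.

*Case 1: $|\Theta_j|=2$.* The two old vectors span a plane $H_x$, so they have the same label. Their supports differ, since they do not lie in a common $W_i$. The two new vectors are therefore independent and lie in a common plane through $\bar\alpha$. No constraint is needed.

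*Case 2: $|\Theta_j|=3$.* The three labels are different, because two independent vectors with the same label would already have $\bar\alpha$ in their span. We make the new vectors independent.

*Case 2.1: Two of the old vectors lie in a common $W_i$.* The third does not. Impose (C1) on the labels of the first two if both are variables. Their new vectors span $W_i$, and the third new vector lies outside $W_i$.

*Case 2.2: No two lie in a common $W_i$.* Each old vector then has exactly one zero entry, and these entries occupy different positions. So the old vectors are multiples of $\beta_1(\xi_1),\beta_2(\xi_2),\beta_3(\xi_3)$, where each label $\xi_i$ is ordinary or equals $\omega_i$. If some $\xi_i$ is ordinary, impose (C2) and use Lemma III.1(2). Otherwise the vectors are multiples of the $\bar\alpha-\alpha_i$. Their independence forces $\mathbb F$ to have odd order. Then $\mathbb F'$ has odd order too, and the new vectors are independent. ∎

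**Remark III.5.** Once its other variables are fixed, a constraint forbids at most one value of the remaining variable. This suggests assigning the variables greedily. However, consider all $m\asymp K^3$ three-variable constraints on $K$ variables. The last variable occurs in about $m^{2/3}$ of them, so this count cannot give a field size of smaller order than $m^{2/3}$.

## IV. The Field Size of Terminal-Separable Sum-Networks

### A. Sets with Few Bad Triples

**Definition IV.1.** An ordered triple $(x,y,z)$ of ordinary elements, not all equal, is *bad* if $a(x)b(y)c(z)=1$. For $U\subseteq\mathbb F_q^\circ$, let $e(U)$ be the number of bad triples in $U^3$.

By (2) and injectivity, the entries of a bad triple are pairwise different. Any two of them determine the third.

A random $K$-element set has about $K^3/q$ bad triples. The next lemma improves this by a factor of about $q/K$.

**Lemma IV.2.** There is an absolute constant $C_0>0$ with the following property. Let $q$ be a sufficiently large prime power, and put $L=e^{C_0\sqrt{\log q}}$ and $s=\lceil\log_2q\rceil$. Then $\mathbb F_q^\circ$ has disjoint subsets $V_1,\dots,V_s$, with union $V^*$, such that:

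1. every constraint with one or two variables holds whenever its variables take different values in $V^*$;
2. every bad triple in $V^*$ lies in a single $V_t$;
3. for every $t$ and every integer $K$ with $\sqrt q\le K\le q/(2L^3)$, the set $V_t$ has a $K$-element subset $U$ with $e(U)\le8L^8K^4/q^2$.

*Proof.* See Appendix B. ∎

We keep this notation. Note that $L\to\infty$ and $L=q^{o(1)}$.

**Corollary IV.3.** For sufficiently large $q$, each $V_t$ has a subset with no bad triple and with at least $q^{2/3}/(4L^3)\ge\sqrt q$ elements.

*Proof.* Take $K=\lfloor q^{2/3}/L^3\rfloor$ in Lemma IV.2(3). Then $e(U)\le8K/L\le K/2$. Delete one element from each bad triple. ∎

### B. Main Result

**Theorem IV.4.** For every sufficiently large prime power $q$, every system of $m\le q^2/L^9$ constraints is satisfiable over $\mathbb F_q$.

*Proof.* Call a variable *heavy* if it occurs in at least $q-2$ constraints. There are at most $3m/(q-2)\le q/(2L^3)$ heavy variables. We assign them in rounds, using values from $V_t$ in round $t$. Suppose that $K$ of them are unassigned at the start of round $t$.

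If $K<\sqrt q$, give them different values in the set of Corollary IV.3, and stop.

Otherwise, take $U\subseteq V_t$ from Lemma IV.2(3), and assign these variables by a uniformly random bijection onto $U$. A constraint on three of them fails with probability
$$\frac{e(U)}{K(K-1)(K-2)}\le\frac{16L^8K}{q^2}.$$
The expected number of such failures is at most $16K/L\le K/2$. Fix a bijection with at most $K/2$ failures. Withdraw the value of one variable in each failed constraint, and pass the withdrawn variables to the next round.

The number of unassigned heavy variables at least halves in each round, so we stop within $s$ rounds. The heavy variables now have pairwise different values in $V^*$. Consider a constraint involving only heavy variables.

- If it has one or two variables, it holds by Lemma IV.2(1).
- If it has three variables that received their final values in the same round, it holds by construction.
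- If it has three variables that did not, it holds by Lemma IV.2(2).

Finally, assign the other variables one at a time. Each occurs in fewer than $q-2$ constraints. Each constraint that it completes forbids at most one of the $q-2$ ordinary values, so a value is always available. ∎

**Theorem IV.5.** There is an absolute constant $C$ with the following property. Let $G$ be a solvable terminal-separable $3$s$/n$t sum-network with $n\ge2$, and let $q$ be a prime power with
$$q\ge\sqrt n\,e^{C\sqrt{\log n}}.$$
If $q$ is odd, then $G$ is solvable over $\mathbb F_q$. If $q$ is even, then $G$ is solvable over $\mathbb F_q$ provided that it is solvable over some finite field of characteristic two.

*Proof.* By Theorem III.4, it suffices to apply Theorem IV.4 with $m\le10n$. Since $q\ge e^{C\sqrt{\log2}}$, a large $C$ ensures that Theorem IV.4 applies to $q$ and that $q\ge10L^9$.

If $q\ge n$, then $q^2/L^9\ge10q\ge10n$. If $q<n$, then for large $C$,
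$$q^2/L^9\ge n\,e^{(2C-9C_0)\sqrt{\log n}}\ge10n.\qquad∎$$

Example II.3 shows that the proviso for even $q$ is needed.

For the lower bound, we allow any finite abelian group $A$ as the alphabet. Each link may carry an arbitrary $A$-valued function of its incoming symbols. This includes vector linear codes. The final counting step below is the one used for multicast in [6].

**Theorem IV.6.** For every $n\ge4$, there is a solvable terminal-separable $3$s$/n$t sum-network that has no solution, linear or not, over any abelian group of order $q$ with $2\le q\le\sqrt n-2$.

*Proof.* Let $K=\lfloor\sqrt n\rfloor$. Take the following regions:

- $P_1,\dots,P_K$, each with parents $S_1,S_2$;
- $Q$, with parents $S_2,S_3$;
- for each $u<v$, two regions $J_{uv},J'_{uv}$, each with parents $P_u,P_v$.

Realize each of these regions by one link, followed by links to its children. The terminals have parent sets $\{S_1,Q\}$ and, for each $u<v$, $\{J_{uv},S_3\}$ and $\{J'_{uv},Q\}$. This gives $K(K-1)+1\le n$ terminals. Add terminals with parents $S_1,S_2,S_3$ to reach $n$. Only terminal regions lie outside $\Pi$, so the network is terminal-separable.

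Over a field with at least $K-1$ elements, give the $P_u$ pairwise independent vectors in $W_3$. Let $Q,J_{uv},J'_{uv}$ carry $\alpha_2+\alpha_3$, $\alpha_1+\alpha_2$ and $\alpha_1$ respectively. This is a solution.

Now take any solution over a group $A$ of order $q\ge2$, with source symbols $X_1,X_2,X_3$. Identify each region with the symbol on its leading link. The first terminal shows that $Q$ determines $X_2+X_3$. Since $Q$ takes at most $q$ values, it is also a function of $X_2+X_3$.

Setting $X_3=0$ shows that $J_{uv}$ determines $X_1+X_2$. Setting $X_3=-X_2$ shows that $J'_{uv}$ determines $X_1$. Hence $(P_u,P_v):A^2\to A^2$ is a bijection for all $u<v$.

Thus every fibre of every $P_u$ has $q$ points, and the $K$ fibres through a given point meet pairwise only in that point. So $1+K(q-1)\le q^2$, which gives $q\ge K-1>\sqrt n-2$. ∎

By Bertrand's postulate, the two theorems give the following.

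**Corollary IV.7.** The maximum, over all solvable terminal-separable $3$s$/n$t sum-networks, of the smallest field size admitting a linear solution is $n^{1/2+o(1)}$.

### C. Codes That Do Not Depend on the Network

The code in [1] takes its vectors from a family that depends only on the number of classes.

**Definition IV.8 ([1, Appendix A]).** A *generic family of order* $K\ge3$ consists of the sets $\mathcal B_k=\{\alpha_k,\bar\alpha-\alpha_k\}$, $k=1,2,3$, and sets $\mathcal B_4,\dots,\mathcal B_K$, each listing three vectors, one from each $W_i$. The following conditions are required:

1. any two of the $3K-3$ listed vectors are independent;
2. any two vectors of the same $\mathcal B_k$ have $\bar\alpha$ in their span;
3. any three listed vectors are independent unless they lie in one $W_i$ or form a set $\mathcal B_k$.

**Theorem IV.9.** There are absolute constants $c_1,C_1>0$ such that, for all sufficiently large odd prime powers $q$, the largest order $K(q)$ of a generic family over $\mathbb F_q$ satisfies
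$$q^{2/3}e^{-C_1\sqrt{\log q}}\le K(q)\le q\,e^{-c_1(\log q)^{1/600}}.$$

*Proof.* See Appendix C. ∎

In the two-source case, $K$ pairwise independent vectors exist as soon as $q\ge K-1$. Theorem IV.9 shows that no linear bound holds for the three-source families.

## V. Conclusions and Discussions

We showed that the worst-case field size of solvable terminal-separable $3$s$/n$t sum-networks is $n^{1/2+o(1)}$. The upper bound holds for every odd field above the threshold, and neither vector nor nonlinear codes can lower the exponent.

Two gaps remain. We do not know whether the factor $e^{C\sqrt{\log n}}$ in Theorem IV.5 can be replaced by a constant. Theorem IV.9 places the exponent of $K(q)$ only between $2/3$ and $1$. Our upper bound makes no claim about networks that are not terminal-separable.

## Appendix A: Proof of Lemma III.3

The argument adapts the minimal subtree graphs of [5]. Among the admissible labellings that agree with $\ell_0$ on $\Theta$ and on the sources, choose one, $\ell$, with the fewest mixers.

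Let each relay point to one parent with the same label. The pointers partition $\Pi$ into trees rooted at sources and mixers, and $\ell$ is constant on each tree. For each mixer, choose two parents with different labels and call them its *inputs*.

A mixer is *anchored* if its tree meets $\Theta$, and *free* otherwise. There are at most $|\Theta|$ anchored mixers. Give the tree of each free mixer a new label that is used nowhere else. Relays remain relays, mixers remain mixers, and the inputs of each mixer still have different labels. We keep the name $\ell$, and write $I(R)$ for the set of the two input labels of a mixer $R$.

*Claim.* If $R$ is a free mixer and $\eta\in I(R)$, then some mixer $R'$, later than $R$ in a fixed topological order, has $I(R')=\{\ell(R),\eta\}$.

Suppose that no mixer has this pair of input labels. Relabel the tree of $R$ with $\eta$. Then $R$ becomes a relay, all relays remain relays, and the inputs of every other mixer still have different labels. The new labelling is admissible and has fewer mixers, a contradiction. So $R'$ exists. It has a parent in the tree of $R$, so it is later than $R$. This proves the claim.

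Let $R$ be free. By the claim, there is a last mixer $R'$ with $\ell(R)\in I(R')$. If $R'$ were free, the claim applied to $R'$ and $\eta=\ell(R)$ would give a later one. So $R'$ is anchored.

Different free mixers have different labels, and each anchored mixer has two input labels. Hence there are at most $2|\Theta|$ free mixers, and at most $3|\Theta|$ mixers in all. ∎

## Appendix B: Proof of Lemma IV.2

We use Behrend's theorem [11] in the following form. There is an absolute constant $c_0$ such that, for every odd prime $M$, some set $\Gamma_M\subseteq\mathbb Z_M$ has $|\Gamma_M|\ge Me^{-c_0\sqrt{\log M}}$ and contains no solution of $\gamma+\gamma'=2\gamma''$ other than those with $\gamma=\gamma'=\gamma''$.

Throughout, $q$ is sufficiently large. Put
$$D=\lceil\sqrt{\log q}\,\rceil,\qquad B=\lceil q^{1/D}\rceil,\qquad\delta=4^{-D}/32.$$
Both $B$ and $1/\delta$ are $e^{O(\sqrt{\log q})}$.

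Fix a generator of $\mathbb F_q^*$. For ordinary $x$, let $\lambda(x),\mu(x)\in\{0,\dots,q-2\}$ be the discrete logarithms of $a(x)$ and $b(x)$. Let $\mathbf u(x),\mathbf v(x)\in\{0,\dots,B-1\}^D$ be their base-$B$ digit vectors. All four maps are injective.

**Lemma B.1.** There is a set $V\subseteq\mathbb F_q^\circ$ with $|V|\ge\delta q$ such that:

1. every constraint with one or two variables holds whenever its variables take different values in $V$; in particular, $c(z)\ne1$ for $z\in V$;
2. every bad triple $(x,y,z)$ in $V$ satisfies $\lambda(x)+\mu(y)=\lambda(z)+\mu(z)$ and $\mathbf u(x)+\mathbf v(y)=\mathbf u(z)+\mathbf v(z)$ over the integers.

*Proof.* The three forms of one-variable constraints exclude at most three ordinary values. Join two of the remaining values if, in some order, they violate one of the three two-variable forms of (C2). This graph has maximum degree at most six. So it has an independent set of size at least $(q-5)/7\ge q/8$, and this set satisfies (1).

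Classify its elements by the $2D+2$ bits
$$\lfloor2\lambda/(q-1)\rfloor,\quad\lfloor2\mu/(q-1)\rfloor,\quad\lfloor2u_\nu/B\rfloor,\quad\lfloor2v_\nu/B\rfloor\qquad(0\le\nu<D).$$
Let $V$ be a largest class. Then $|V|\ge\delta q$.

By equation (2), a bad triple satisfies $a(x)b(y)=a(z)b(z)$. So $\lambda(x)-\lambda(z)+\mu(y)-\mu(z)$ is divisible by $q-1$. In $V$ its absolute value is less than $q-1$, so it is zero.

The vector $\mathbf w=\mathbf u(x)-\mathbf u(z)+\mathbf v(y)-\mathbf v(z)$ therefore satisfies $\sum_\nu w_\nu B^\nu=0$, and $|w_\nu|<B$ for all $\nu$. Its lowest nonzero entry would be divisible by $B$. Hence $\mathbf w=0$. ∎

We will use the following observation twice.

**(\*)** Suppose that $\varphi,\psi:V\to\mathbb Z_M$ satisfy $\varphi(x)+\psi(y)=\varphi(z)+\psi(z)$ for all bad triples in $V$. If a bad triple lies in $\{w\in V:\varphi(w)=\psi(w)\in\Gamma_M\}$, then $\varphi$ and $\psi$ take one common value on its three entries.

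Indeed, the equation becomes $\varphi(x)+\varphi(y)=2\varphi(z)$ in $\Gamma_M$.

**Lemma B.2.** There are disjoint sets $V_1,\dots,V_s\subseteq V$, each of size at least $qe^{-O(\sqrt{\log q})}$, such that every bad triple in their union lies in one of them.

*Proof.* Choose a prime $M$ between $(20s/\delta^2)^2$ and twice this number. Then $M=e^{O(\sqrt{\log q})}\le\sqrt q$ and $|\Gamma_M|\ge\sqrt M\ge20s/\delta^2$. Partition $V$ into $M^2$ cells according to $(\lambda,\mu)\bmod M$.

A pair $x\ne x'$ is determined by the ratios $\rho=x/x'$ and $\sigma=(1-x)/(1-x')$, because $(\sigma-\rho)x'=\sigma-1\ne0$. This is the property behind Golomb's Costas arrays [14]. So the pair is determined by the integers $\lambda(x)-\lambda(x')$ and $\mu(x)-\mu(x')$.

For a pair in one cell, both integers are nonzero multiples of $M$ of absolute value less than $q$. Hence the sum of the squares of the cell sizes is at most $q+4q^2/M^2\le5q^2/M^2$.

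Call a cell *large* if it has at least $\delta q/(2M^2)$ elements. The large cells contain at least $\delta q/2$ elements in total. By the Cauchy–Schwarz inequality, there are at least $\delta^2M^2/20$ large cells.

Choose $r,r'\in\mathbb Z_M$ independently and uniformly. The expected number of $\gamma\in\Gamma_M$ for which the cell $(\gamma-r,\gamma-r')$ is large is at least $\delta^2|\Gamma_M|/20\ge s$. Fix $r,r'$ giving at least $s$ such cells, and take $s$ of them as $V_1,\dots,V_s$. Now apply (\*) with $\varphi=\lambda+r$ and $\psi=\mu+r'$. ∎

Define the *rank* of a bad triple $(x,y,z)$ in $V$ as the rank over $\mathbb Q$ of the vectors
$$\mathbf u(x)-\mathbf u(z),\qquad\mathbf u(y)-\mathbf u(z),\qquad\mathbf v(x)-\mathbf v(z).\tag{3}$$
The first vector is nonzero, and all entries have absolute value less than $B$.

**Lemma B.3.** At most $750B^8q$ bad triples in $V$ have rank less than three.

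*Proof.* For such a triple, Cramer's rule gives a linear relation among the vectors (3) with integer coefficients $(i,j,k)\ne0$ of absolute value at most $2B^2$. There are at most $125B^6$ choices of coefficients. Evaluating the digit vectors in base $B$ turns the relation into
$$a(x)^ia(y)^jb(x)^k=a(z)^{i+j}b(z)^k.\tag{4}$$

Fix $i,j,k$ and $z$. Since the triple is bad, $y=(1-x)z/(1-z)$. Thus
$$1-y=\frac{z(x-\theta)}{1-z},\qquad\text{where }\theta=2-\frac1z.$$
We have $\theta\ne1$ because $z\ne1$, and $\theta\ne0$ because $c(z)\ne1$.

Equation (4) therefore prescribes the value of $x^k(x-1)^{-i}(x-\theta)^{-j}$. As $0,1,\theta$ are different, this is a nonconstant rational function of $x$, of degree at most $6B^2$. So there are at most $6B^2$ choices of $x$, and each determines $y$. Summing over $z$ and $(i,j,k)$ gives the bound. ∎

*Proof of Lemma IV.2.* Parts (1) and (2) follow from Lemmas B.1 and B.2. Choose $C_0$ so that, for all large $q$,
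$$L\ge1502B^8,\qquad|V_t|\ge q/L\ \text{ for all }t,\qquad|\Gamma_M|\ge2M/L\ \text{ for all odd primes }M\le q.$$

For part (3), choose a prime $M$ with
$$\frac q{2L^2K}\le M\le\frac q{L^2K}.$$
The range of $K$ gives $6B^3<L\le M\le\sqrt q$. A $3\times3$ minor of the vectors (3) has absolute value at most $6B^3$. So for a triple of rank three, these vectors remain independent modulo $M$. For every bad triple, the first vector remains nonzero modulo $M$.

Choose a linear map $h:\mathbb Z_M^D\to\mathbb Z_M$ and elements $r,r'\in\mathbb Z_M$, independently and uniformly. Put
$$\varphi=h\circ\mathbf u+r,\qquad\psi=h\circ\mathbf v+r',\qquad U_0=\{x\in V_t:\varphi(x)=\psi(x)\in\Gamma_M\}.$$
Conditional on any $h$, each element of $V_t$ lies in $U_0$ with probability $p=|\Gamma_M|/M^2$.

If a bad triple lies in $U_0$, then by Lemma B.1(2) and (\*), the map $h$ vanishes on all three vectors (3). So a triple of rank three lies in $U_0$ with probability at most $p/M^3$, and any other bad triple does so with probability at most $p/M$.

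There are at most $q^2$ bad triples. By Lemma B.3 and $M^2\le q$,
$$\mathbb E\,e(U_0)\le p\left(\frac{q^2}{M^3}+\frac{750B^8q}{M}\right)\le\frac{pLq^2}{2M^3}\le\frac{\kappa\,p|V_t|}{2},\qquad\text{where }\kappa=\frac{L^2q}{M^3}.$$
Consequently,
$$\mathbb E\left[|U_0|-\frac{e(U_0)}{\kappa}\right]\ge\frac{p|V_t|}2\ge\frac q{L^2M}\ge K.$$
Some outcome therefore has $|U_0|\ge K$ and $e(U_0)\le\kappa|U_0|$.

A uniformly random $K$-element subset of this $U_0$ contains a given triple with probability at most $K/|U_0|$. Hence some such subset $U$ satisfies
$$e(U)\le\kappa K\le\frac{8L^8K^4}{q^2}.\qquad∎$$

## Appendix C: Proof of Theorem IV.9

*Lower bound.* Take $U\subseteq V_1$ from Corollary IV.3. To $\mathcal B_1,\mathcal B_2,\mathcal B_3$, add the sets $\{\beta_1(x),\beta_2(x),\beta_3(x)\}$ for $x\in U$. Two listed vectors have different supports or lie in different planes $H_x$. This gives condition (1) of Definition IV.8. Condition (2) follows because each set lies in one plane $H_x$.

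For condition (3), take three listed vectors that do not all lie in one $W_i$. If two of them lie in a common $W_i$, they span it, and the three vectors are independent.

Otherwise they are $\beta_1(x),\beta_2(y),\beta_3(z)$, with $x\in U\cup\{0\}$, $y\in U\cup\{1\}$ and $z\in U\cup\{\infty\}$. Suppose that they are dependent, so that $a(x)b(y)c(z)=1$. Then $x,y,z$ cannot be pairwise different:

- three different ordinary values are excluded by the choice of $U$;
- one or two ordinary values, if different, are excluded by Lemma IV.2(1);
- three special values give the product $-1$, and $-1\ne1$ since $q$ is odd.

So two of $x,y,z$ are equal, and these two are ordinary. By (2) and injectivity, all three are equal. The vectors thus form one set of the family. The family has order $|U|+3\ge q^{2/3}/(4L^3)$.

*Upper bound.* Consider a generic family of order $K$. By conditions (1) and (2), each $\mathcal B_k$ with $k\ge4$ consists of nonzero multiples of $\beta_1(x_k),\beta_2(x_k),\beta_3(x_k)$, where the $x_k$ are different ordinary elements. By condition (3) and Lemma III.1(2), the set $U=\{x_4,\dots,x_K\}$ has no bad triple. Put
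$$\mathcal A=\{(\tau x,\tau(1-x)):x\in U,\ \tau\in\mathbb F_q^*\},\qquad|\mathcal A|=(K-3)(q-1).$$
A point $(X,Y)\in\mathcal A$ has parameter $X/(X+Y)\in U$.

Suppose that $(X+\epsilon,Y)$, $(X,Y+\epsilon)$ and $(X,Y)$ lie in $\mathcal A$, with parameters $x,y,z$ respectively. Then
$$a(x)b(y)c(z)=\frac{X+Y+\epsilon}{Y}\cdot\frac{X}{X+Y+\epsilon}\cdot\frac YX=1.$$
Hence $x=y=z$, and $y=z$ gives $\epsilon=0$. So $\mathcal A$ contains no *corner*, that is, no such triple with $\epsilon\ne0$.

By [15, Theorem 1.1], there is an absolute $c_2>0$ such that, for every finite abelian group $A$, a corner-free subset of $A\times A$ has at most $|A|^2\exp(-c_2(\log|A|)^{1/600})$ elements. Applying this to the additive group of $\mathbb F_q$ gives the upper bound for large $q$, with $c_1=c_2/2$. ∎
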